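\documentclass[11pt]{article}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{titlesec}
\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\textbf{\Large Asymptotic Periodicity of the Optimal Policy in the Bomber Problem with Discrete Ammunition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the original Bomber Problem an aircraft with an integer number $x$ of missiles must survive Poisson attacks for a time $t$. We assume that the chance of surviving an attack is strictly increasing and strictly log-concave in the number of missiles fired, as it is in the classical model. For each fixed $k\ge1$ we show that, as $x\to\infty$, the optimal salvo switches between $k$ and $k+1$ at time $x/s_k+c_k(x)+o(1)$, where $s_k$ is explicit and $c_k$ has period $k(k+1)$. We also obtain the optimal survival probability up to a factor $1+o(1)$ along all but countably many rays $x/t\to s>a_0$, where $a_0$ is the chance of surviving an attack without firing. It follows that at each salvo size, the conjectured monotonicity of the salvo in $x$ can fail only within a bounded lag. A log-concave example shows that such failures can recur at every large odd $x$. The conjecture for the classical model is not settled here.}

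\section{INTRODUCTION}

In the Bomber Problem of \citet{KB68}, an aircraft carrying $x\in\{0,1,2,\ldots\}$ missiles has $t$ time units left to fly, and enemies arrive as a Poisson process of rate 1. If it fires $j$ missiles at an enemy, it survives that encounter with probability $a_j$. The classical model is $a_j=1-(1-u)q^j$ with $0\le u<1$ and $0<q<1$. Throughout we assume only that
\begin{equation}\label{H}
0\le a_0<a_1<\cdots\le 1\quad\text{and}\quad \pi_j=a_{j+1}/a_j\ \text{ is strictly decreasing in }j,
\end{equation}
with $\pi_0=\infty$ if $a_0=0$. The classical model satisfies (\ref{H}). The optimal survival probability solves
\begin{equation}\label{DP}
P(x,t)=e^{-t}\Big(1+\int_0^t\max_{0\le j\le x}a_jP(x-j,r)e^r\,dr\Big),
\end{equation}
and the optimal salvo $K(x,t)$ is the least $j$ maximizing $a_jP(x-j,t)$.

Most work on the problem concerns monotonicity. \citet{S70} proved that $K$ is nonincreasing in $t$ and that $x-K$ is nondecreasing in $x$, and \citet{BGRS10} proved the same for continuous ammunition. The remaining conjecture, [B], is that $K$ is nondecreasing in $x$; see \citet{SY90}. In discrete time it is false, both for other survival functions \citep{W13} and for the classical one \citep{K17}. Less is known about the policy itself. For continuous ammunition, \citet{BGS10} described it as $t\to0$, and \citet{B11} solved the problem exactly in two regions and thereby found the boundary of the region where it is optimal to spend everything at once.

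Here we study the corresponding boundaries for integer ammunition, namely those between salvos of $k$ and $k+1$, on long missions. For $k\ge1$ put
\begin{equation}\label{sk}
\lambda_k=\frac{a_k^{k+1}}{a_{k+1}^{k}},\qquad \sigma_k=e\,\frac{k^{k+1}}{(k+1)^k},\qquad s_k=\sigma_k\lambda_k,
\end{equation}
and let $\lambda_0=a_0$. Then $k<\sigma_k<k+1$ and $\lambda_{k-1}=a_k\pi_{k-1}^{-k}<a_k\pi_k^{-k}=\lambda_k$. A fluid approximation does not locate the boundary, because it is indifferent between the two salvos on the whole cone $k\lambda_k<x/t<(k+1)\lambda_k$. The boundary is decided by exponentially small terms. Its slope $s_k$ has a spend-it-all interpretation. When $j$ divides $x$,
\begin{equation}\label{Pi}
\Pi_j(x,t)=e^{-t}\,\frac{(a_jt)^{x/j}}{\Gamma(x/j+1)}
\end{equation}
is the probability that salvos of size $j$ meet exactly $x/j$ enemies and all these encounters are survived. The value $x/t=s_k$ is the one at which $\Pi_k$ and $\Pi_{k+1}$ have the same exponential rate.

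Theorem~\ref{thm:K} shows that, for fixed $k$, the boundary is the line $t=x/s_k$ plus a periodic correction and an error tending to zero. Theorem~\ref{thm:P} gives the asymptotics of $P$. Corollary~\ref{cor:B} confines violations of [B] at level $k$ to a bounded lag, and, barring ties, reduces their eventual occurrence to $k(k+1)$ inequalities. Theorem~\ref{thm:ex} shows that under (\ref{H}) the correction can be nonconstant and the violations can persist. We do not find the correction in closed form, and our estimates are not uniform in $k$. In particular we do not decide [B] for the classical model, with either discrete or continuous ammunition.

The proof treats the marginal value of a missile as a front between two linear recursions, one with step $k$ and one with step $k+1$. The tools are classical: Abel polynomials as in ballot problems \citep{T67}, $n^{-3/2}$ estimates for killed random walks \citep[e.g.,][]{VW09}, which we derive directly, and the sliding method of \citet{BN91}. Approximating a front by a linear problem with an absorbing boundary is an idea from the Fisher--KPP literature \citep{HNRR13}.

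\section{Results}

\subsection{The optimal policy}

\begin{theorem}\label{thm:K}
Assume (\ref{H}) and fix $k\ge1$. There is a function $c_k$ on the integers, with period $k(k+1)$, such that for every $\varepsilon>0$ and all sufficiently large $x$,
\[
K(x,t)\ge k+1\ \text{ if }\ t\le \frac{x}{s_k}+c_k(x)-\varepsilon,\qquad
K(x,t)\le k\ \text{ if }\ t\ge \frac{x}{s_k}+c_k(x)+\varepsilon .
\]
\end{theorem}

\noindent\textit{Proof.} Below, $c$ and $C$ are positive constants that do not depend on $x$ or on time, and $w^\pm=\max(\pm w,0)$.

\medskip\noindent\textbf{Step 1: Differential inequalities.}
Let $V_x(t)=e^tP(x,t)$ and $V_{-1}=0$. Then $V_x'=\max_j a_jV_{x-j}$, $V_x(0)=1$ and $1\le V_x\le e^t$.

\begin{lemma}\label{lem:basic}
(i) If $x\ge1$, then $j=0$ is not a maximizer.

(ii) For $t>0$, $a_1V_x\le(a_0+(x+1)/t)V_{x+1}$.

(iii) If $l\ge1$ and $n=\lceil (x+1)/l\rceil$, then $V_{x+1}-\pi_lV_x\le e^tt^n/n!$.
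\end{lemma}

\noindent\textit{Proof.} (i) We may assume $a_0>0$. The function $V_{x+1}-\pi_0V_x$ starts negative. While it is negative, a maximizer $j$ at $x+1$ is positive, so $V_{x+1}'\le\pi_0a_{j-1}V_{x+1-j}\le\pi_0V_x'$. Hence it stays negative.

(ii) We show by induction that $V_x'\le(a_0+x/t)V_x$, that is, $e^{-a_0t}t^{-x}V_x$ is nonincreasing. This is clear for $x=0$. For $x\ge1$, (i) and the induction hypothesis show that $e^{-a_0t}t^{1-x}V_x'$ is nonincreasing. Therefore
\[
V_x(t)\ge V_x'(t)\,e^{-a_0t}t^{1-x}\int_0^te^{a_0r}r^{x-1}dr\ge \frac{V_x'(t)}{a_0+x/t},
\]
because $e^{a_0r}r^x/(a_0r+x)$ has derivative at most $e^{a_0r}r^{x-1}$. Now use $a_1V_x\le V_{x+1}'$.

(iii) Let $D_x=V_{x+1}-\pi_lV_x\le e^t$, and let $j$ be a maximizer at $x+1$. If $j>l$ then $D_x'\le0$, as in (i). Otherwise $D_x'\le a_jD_{x-j}$ with $1\le j\le l$. Since $D_x(0)<0$ for $x\ge0$, induction on $n$ gives the bound for every $0\le n\le\lceil(x+1)/l\rceil$.\qed

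\medskip
Write $\pi,\lambda,\sigma$ for $\pi_k,\lambda_k,\sigma_k$, and put
\[
T=\lambda t,\qquad U_x(T)=\pi^{-x}V_x(t),\qquad b_j=a_j\pi^{-j}/\lambda,\qquad w_x=U_{x+1}-U_x .
\]
Then $U_x'=\max_jb_jU_{x-j}$. The $b_j$ increase strictly to $b_k=b_{k+1}=1$ and then decrease strictly. Hence $U_x$, $U_x'$ and $|w_x|$ are at most $e^T$. Also $-\theta\le w_x(0)<0$ for $x\ge0$, where $\theta=1-1/\pi$. Iterating $U_x'\ge U_{x-j}$ gives
\begin{equation}\label{Ulow}
U_x(T)\ge\pi^{-k}T^m/m!\qquad\text{for } m=\lfloor x/j\rfloor,\ j\in\{k,k+1\}.
\end{equation}
If $i$ and $j$ are maximizers at $x$ and $x+1$, then using each as a trial value for the other gives
\begin{equation}\label{trial}
\max\{b_iw_{x-i},\,(b_{i+1}-b_i)U_{x-i}\}\le w_x'\le\min\{b_jw_{x-j},\,(b_j-b_{j-1})U_{x+1-j}\}.
\end{equation}
In particular, with an empty maximum read as zero,
\begin{equation}\label{C1}
-\max_{k<i\le x}w_{x-i}^-\le w_x'\le\max_{1\le j\le\min(k,x+1)}w_{x-j}^+ .
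\end{equation}
Let $g=\min_{i<k}(b_{i+1}-b_i)$ and $\bar g=\pi/\pi_{k+1}-1$, which are positive. For $x>k$ we have
\begin{align}
w_0,\ldots,w_{x-k-1}\ge0\quad&\Longrightarrow\quad w_x'\ge\min\{w_{x-k},\,gU_{x-k}\},\label{C2}\\
w_{x-k},\ldots,w_{x-1}\le0\quad&\Longrightarrow\quad -w_x'\ge\min\{-w_{x-k-1},\,\bar gU_{x-k}\}.\label{C3}
\end{align}
Indeed, in (\ref{C2}) we can take $i\le k$, and if $i<k$ then $U_{x-i}\ge U_x'\ge U_{x-k}$. In (\ref{C3}) we can take $j\ge k+1$, and if $j>k+1$ then $(b_{j-1}-b_j)U_{x+1-j}=(\pi/\pi_{j-1}-1)U_{x+1}'\ge\bar gU_{x-k}$.

\medskip\noindent\textbf{Step 2: Upper bounds near a line.}
The Abel polynomials $A_0=1$ and $A_m(\tau)=(\tau-m)\tau^{m-1}/m!$ satisfy $A_m'=A_{m-1}$ and $A_m(m)=0$ for $m\ge1$. So for $\tau\ge m$, $A_m(\tau)$ is the volume of $\{\tau_1<\cdots<\tau_m<\tau:\ \tau_l>l\text{ for all }l\}$. By Stirling's formula, locally uniformly in $\eta\in\mathbb R$,
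\begin{equation}\label{stir}
m^{3/2}e^{-m}A_m(m+\eta)\to\eta e^\eta/\sqrt{2\pi}.
\end{equation}
We also use Abel's series $\sum_{i\ge0}(he^{-h})^iA_i(\eta+i)=e^{h\eta}$, valid for $0<h<1$ and $\eta\ge0$.

Let $E(z)=z(1-\log z)$, which increases on $(0,1]$ and decreases on $[1,\infty)$. Then $(eh)^m=e^{E(1/h)mh}$, and
\begin{equation}\label{Ediff}
E\Big(\frac sk\Big)-E\Big(\frac s{k+1}\Big)=\frac{s}{k(k+1)}\log\frac\sigma s .
\end{equation}

\begin{lemma}\label{lem:up}
(a) Let $0<s<k+1$, $D>0$ and $T_x=(x+D)/s$. Suppose that $w_{x'}^-$ is nonincreasing on $[T_{x'},\infty)$ for all $0\le x'<x$. Then
\[
w_{x'}^-(T)\le C\theta\,T_x^{-3/2}e^{E(s/(k+1))T_x}
\]
for $0\le x'<x$ and all $T$, and also for $x'=x$ and $T\le T_x$. Here $C=C(k,s)$.

(b) Let $s>k$, $D\ge0$ and $T_x=(x-D)/s$. Suppose that $T_x\ge1$ and that $w_{x'}\le0$ on $[0,T_{x'}]$ for all $0\le x'<x$. Then, with $C=C(k,s,M)$,
\[
w_x^+(T)\le C\,T_x^{-3/2}e^{E(s/k)T_x}\qquad\text{for }T\le T_x+M.
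\]
\end{lemma}

\noindent\textit{Proof.} (a) Let $h=(k+1)/s>1$ and $n=\lceil T_x/h\rceil+1$. Let $M_l(T)$ be the supremum of $w_{x'}^-(S)$ over $0\le x'\le x-l(k+1)$ and $S\le\min(T,T_{x'})$. By (\ref{C1}) and the hypothesis,
\[
M_l(T)\le\theta+\int_0^{\min(T,(n-l-1)h)}M_{l+1}\qquad(0\le l<n),
\]
and $M_{n-1}=0$. Iterating produces the volumes of the sets $\{t_1>\cdots>t_i>0:\ t_l<(n-l)h\}$. The substitution $\tau_l=n-t_l/h$ shows that these equal $h^iA_i(n)$. Since $A_i(n)\le(n-i)n^{n-1}/n!$,
\[
M_0\le\theta\sum_{i<n}h^iA_i(n)\le\theta\,\frac{h^nn^{n-1}}{n!}\sum_{l\ge1}lh^{-l}\le C\theta(eh)^nn^{-3/2}.
\]

(b) Let $h=k/s<1$. For $n\ge0$ and $T\ge(n-1)h$ define
\[
F_n(T)=\sum_{i\ge0}e^{-(i+1)h}h^{n+i}A_{n+i}(T/h+i+1).
\]
Then $F_0=e^T$ by Abel's series, and $F_n(T)=\int_{(n-1)h}^TF_{n-1}$. Induction on $n$ using (\ref{C1}) shows the following for $n\ge1$: if $x'\le x$ and $T_{x'}\ge nh$, then $w_{x'}^+$ vanishes before time $(n-1)h$ and is at most $F_n$ afterwards. Take $n=\lfloor T_x/h\rfloor$. By (\ref{stir}), for $T\le T_x+M$,
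\[
F_n(T)\le C(eh)^nn^{-3/2}\sum_{i\ge0}(he^{1-h})^i ,
\]
and the series converges.\qed

\medskip\noindent\textbf{Step 3: The sign of $w_x$ outside a strip.}
Put
\[
\beta=\frac{\sigma}{k}>1>\bar\beta=\frac{\sigma}{k+1},\qquad \rho=(e/\beta)^{1/k}=(e/\bar\beta)^{1/(k+1)},
\]
where the two expressions for $\rho$ agree by (\ref{Ediff}). Define
\[
W_x(y)=x^{3/2}\rho^{-x}w_x(x/\sigma+y).
\]

\begin{lemma}\label{lem:strip}
There is an $L$ such that, for all $x\ge0$, $w_x(T)>0$ if $T\ge x/\sigma+L$ and $w_x(T)<0$ if $0\le T\le x/\sigma-L$. As $x\to\infty$, $W_x$ is bounded on compact sets, and
\begin{equation}\label{low}
\liminf_x W_x(y)\ge c(y-L)e^{\beta y}\quad(y\ge L),\qquad
\limsup_x W_x(y)\le c(y+L)e^{\bar\beta y}\quad(y\le-L).
\end{equation}
\end{lemma}

\noindent\textit{Proof.} We move a line toward slope $\sigma$ in finitely many stages, first from one side and then from the other.

\smallskip\noindent\emph{The positive side.} Let $v_x=\min(w_x,gU_x)$. Call $s$ \emph{good} if there is a line $T_x=(x+D)/s$, $D>0$, such that for all $x\ge0$ and $T\ge T_x$ we have $v_x(T)>0$ and
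\[
v_x(T)\ge\exp\{E(s/k)T_x-o(x)\}.
\]
All small $s$ are good, by Lemma~\ref{lem:basic}(ii), $\pi<\pi_0$ and (\ref{Ulow}). We claim that if $s_0\le k$ is good, then so is $s=s_0\sigma/k$. Starting from $s_0=k(k/\sigma)^N$ with $N$ large, it then follows that $\sigma$ is good.

We have $s_0<s\le\sigma$ and $E(s_0/k)>E(s/(k+1))$. Take $x_0$ large, and let $T_x=(x+D)/s$ meet the line for $s_0$ at $x_0$. For $x\le x_0$ the new $T_x$ is at least the old one. So there is an $\epsilon=\exp\{E(s_0/k)T_{x_0}-o(x_0)\}$ such that $v_z\ge\epsilon$ on $[T_z,\infty)$ for $x_0-k<z\le x_0$. For such $z$, with $x=z+mk$ and $h=k/s$, put
\[
B_x(T)=\epsilon h^mA_m((T-T_z)/h).
\]
We prove by induction on $x$ that $v_x\ge B_x\ge0$ on $[T_x,\infty)$. This holds for $m=0$.

Let $m\ge1$. On $[T_{x-k},\infty)$, by (\ref{C2}), both $w_x$ and $gU_x$ have derivative at least $v_{x-k}\ge B_{x-k}=B_x'$. So $v_x-B_x$ is nondecreasing there. At time $T_{x-k}$, Lemma~\ref{lem:up}(a) and (\ref{stir}) give
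\[
v_x\ge-CT_x^{-3/2}e^{E(s/(k+1))T_x},\qquad
B_x=\epsilon h^mA_m(m-1)\le-c\epsilon\,T_x^{-3/2}e^{E(s/k)(T_x-T_z)},
\]
where $c$ and $C$ do not depend on $x_0$. Since $E(s/k)\ge E(s/(k+1))$ by (\ref{Ediff}), it suffices that $c\epsilon\ge Ce^{E(s/(k+1))T_z}$. This holds for large $x_0$, which completes the induction. By (\ref{stir}), $s$ is good with the line $T_x+h$.

\smallskip\noindent\emph{The negative side.} Let $\bar v_x=\min(-w_x,\bar gU_{x+1})$. Now call $s$ good if there is a line $T_x=(x-D)/s$, $D\ge0$, such that $w_x<0$ on $[0,T_x]$ and, for each fixed $M$ and large $x$,
\[
\bar v_x\ge\exp\{E(s/(k+1))T_x-o(x)\}\quad\text{on }[T_x-M,T_x].
\]
All large $s$ are good, by Lemma~\ref{lem:basic}(iii) with $l=k+1$ and (\ref{Ulow}). It suffices to show that if $s_0\ge k+1$ is good, then so is $s=s_0\sigma/(k+1)$.

Now $\sigma\le s<s_0$ and $E(s_0/(k+1))>E(s/k)$. Again let the new line meet the old one at a large $x_0$. For $x\le x_0$ the new $T_x$ is at most the old one. Put $h=(k+1)/s$ and $S_z=T_z-h$. There is an $\epsilon=\exp\{E(s_0/(k+1))T_{x_0}-o(x_0)\}$ such that $\bar v_z\ge\epsilon$ on $[S_z,T_z]$ for $x_0-k\le z\le x_0$. For $x=z+(m-1)(k+1)$, $m\ge1$, put
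\[
\bar B_x(T)=-\epsilon h^{m-1}A_m((T-S_z)/h).
\]
We prove by induction that $w_x\le0$ on $[0,T_x]$ and that $\bar v_x\ge\bar B_x\ge0$ on $[S_z,T_x]$. This holds for $m=1$.

Let $m\ge2$, so that $\bar B_x(S_z)=0$ and $\bar B_x'=\bar B_{x-k-1}$. By (\ref{C1}), $w_x$ is nonincreasing, and hence negative, on $[0,T_{x-k}]$. It remains to check that $-w_x$ and $\bar gU_{x+1}$ have derivative at least $\bar B_x'$ on $[S_z,T_x]$.
\begin{itemize}
\item On $[S_z,T_{x-k-1}]$ this follows from (\ref{C3}) and $U_{x+1}'\ge U_{x-k}$.
\item On $[T_{x-k-1},T_{x-k}]$ both derivatives are nonnegative, while $\bar B_x'\le0$.
\item On $[T_{x-k},T_x]$ we have $U_{x+1}'\ge0$. Also (\ref{C1}), Lemma~\ref{lem:up}(b) and (\ref{stir}) give
\[
-w_x'\ge-CT_x^{-3/2}e^{E(s/k)T_x},\qquad \bar B_x'\le-c\epsilon\,T_x^{-3/2}e^{E(s/(k+1))(T_x-S_z)}.
\]
Since $E(s/(k+1))\ge E(s/k)$, it suffices that $c\epsilon\ge Ce^{E(s/k)S_z}$, which holds for large $x_0$.
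\end{itemize}
Thus $s$ is good with the line $T_x-h$.

Both sides reach $s=\sigma$, which gives $L$. The boundedness of $W_x$ now follows from Lemma~\ref{lem:up}. The bounds (\ref{low}) follow from $w_x\ge B_x$, $-w_x\ge\bar B_x$ and (\ref{stir}).\qed

\medskip
If $w_0,\ldots,w_{x-1}>0$ then $K\le k$, and if $x>k$ and $w_{x-k-1},\ldots,w_{x-1}<0$ then $K\ge k+1$. So for every $k\ge1$ there is an $L_k$ such that, for all $x$ and $t$,
\begin{equation}\label{O1}
K(x,t)\ge k+1\ \text{ if }\ t\le x/s_k-L_k,\qquad K(x,t)\le k\ \text{ if }\ t\ge x/s_k+L_k .
\end{equation}
Apply this at the levels $k\pm1$, using Lemma~\ref{lem:basic}(i) for the lower level if $k=1$. Since $s_{k-1}<k\lambda$ and $s_{k+1}>(k+1)\lambda$, for large $x$ and $x/(k+1)\le T\le x/k$ the optimal salvos at $x$ and at $x+1$ lie in $\{k,k+1\}$. There $U_x'=U_{x-k}+w_{x-k-1}^-$ and $U_{x+1}'=U_{x-k}+w_{x-k}^+$. Hence
\begin{equation}\label{front}
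w_x'=w_{x-k}^+-w_{x-k-1}^-\qquad\text{for large $x$ and }\ \frac{x}{k+1}\le T\le\frac xk .
\end{equation}

\medskip\noindent\textbf{Step 4: The two sides of the strip.}
For $\xi,\eta\ge0$ let $p(\xi,\eta)=e^{\xi-\eta-1}\mathbf 1\{\xi<\eta+1\}$. This is the kernel of a random walk with steps $\omega-1$, where $\omega$ is standard exponential, killed on leaving $[0,\infty)$. Put
\[
\cT\phi(\eta)=\int_0^\infty\phi(\xi)p(\xi,\eta)\,d\xi,\qquad \cT^*\phi(\eta)=\int_0^\infty p(\eta,\xi)\phi(\xi)\,d\xi .
\]

\begin{lemma}\label{lem:walk}
There is a positive increasing function $f$ with the following property. Suppose that $\phi_0=0$ and $\phi_m=\cT\phi_{m-1}+r_m$, where $|r_m(\eta)|\le Cm^{-3/2}e^{-c\eta}$. Then there are constants $\alpha$ and $C'$ such that
\[
\limsup_{m\to\infty}|m^{3/2}\phi_m(\eta)-\alpha(1+\eta)|\le C'\qquad\text{for all }\eta\ge0 .
\]
The same holds with $\cT^*$ in place of $\cT$ and $f(\eta)$ in place of $1+\eta$.
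\end{lemma}

\noindent\textit{Proof.} The $m$-step kernel is $p_m(\xi,\eta)=e^{\xi-\eta-m}G_{m-1}(\xi,\eta+m)$. Here $G_0(\xi,\tau)=\mathbf 1\{\xi<\tau\}$, and $G_m(\xi,\tau)$ is the volume of $\{\xi<\tau_1<\cdots<\tau_m<\tau:\ \tau_l>l\}$. In particular,
\[
p_m(0,\eta)=\frac{\eta+1}{\eta+m}\cdot\frac{e^{-\eta-m}(\eta+m)^{m-1}}{(m-1)!}\le C(1+\eta)m^{-3/2}.
\]
Since $G_m$ is nonincreasing in $\xi$, we have $p_m(\xi,\eta)\le e\,p_m(\xi',\eta)$ whenever $\xi-1\le\xi'\le\xi$. For such $\xi'$, with $\xi\ge1$ and $l=\lceil(1+\xi)^2\rceil$, the last display and Stirling's formula give $p_l(0,\xi')\ge c/l$. So $p_{m+l}(0,\eta)\ge(c/l)\,p_m(\xi,\eta)$. Therefore, for all $\xi,\eta\ge0$,
\begin{equation}\label{pm}
p_m(\xi,\eta)\le C(1+\xi)^2(1+\eta)m^{-3/2}.
\end{equation}

Fix $\xi$ and an integer $n>\xi$. On $\tau\ge n$, $G_n(\xi,\tau)$ is a polynomial of degree $n$ that vanishes at $n$. So it equals $\sum_{i<n}d_iA_{n-i}(\tau-i)$ for some $d_i$. Integration gives $G_m(\xi,\tau)=\sum_{i<n}d_iA_{m-i}(\tau-i)$ for $\tau\ge m\ge n$. By (\ref{stir}),
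\[
m^{3/2}p_m(\xi,\eta)\to f(\xi)(1+\eta)
\]
for a function $f$ with $f(\xi)=e^\xi/\sqrt{2\pi}$ on $[0,1]$. By (\ref{pm}) and dominated convergence, $f=\cT^*f$. So $f$ is continuous and $f'(\xi)=f(\xi)-f(\xi-1)$ for $\xi>1$. This shows that $f$ is increasing.

Now write $\phi_m=\sum_{i\le m}\cT^{m-i}r_i$. By (\ref{pm}) and dominated convergence, $m^{3/2}$ times the sum over $i\le m/2$ tends to a multiple of $1+\eta$. For $\cT^*$ it tends to a multiple of $f(\eta)$. The remaining terms, multiplied by $m^{3/2}$, are bounded by $C\sum_l\cT^le_c$, where $e_c(\eta)=e^{-c\eta}$ and we may assume $c<1$.

To bound this sum, let $F=(1-c)^{-1}-e_c\ge0$. Both operators average over a step $\pm(\omega-1)$ of mean zero. The undershoot at killing is either at most 1 or standard exponential, so ignoring the killing can only increase the average of $F$. Strict convexity of $e_c$ then gives $\cT F\le F-c'e_c$ with $c'>0$, and likewise for $\cT^*$. Hence $\sum_l\cT^le_c\le F/c'$, which is bounded.\qed

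\medskip
We apply the lemma on each side of the strip. First let $T_x=x/\sigma+L$. For $T=T_x+\eta/\beta$, $\eta\ge0$, put
\[
\phi_x(\eta)=\beta^{x/k}e^{-\beta T}w_x(T)=\rho^{-x}e^{-\beta(T-x/\sigma)}w_x(T).
\]
For large $x$, (\ref{front}) gives $w_x'=w_{x-k}$ on $[T_x,x/k]$. So by Lemma~\ref{lem:strip},
\[
w_x(T)=\int_{T_{x-k}}^Tw_{x-k}+O(x^{-3/2}\rho^x)+O(e^T)\mathbf 1\{T>x/k\}\qquad(T\ge T_x).
\]
For $T>x/k$ we have $\beta^{x/k}e^{-(\beta-1)T}\le e^{-cT}$, because $\beta-1>\log\beta$. Thus $\phi_x=\cT\phi_{x-k}+O(x^{-3/2}e^{-c\eta})$. The first term in each residue class is $O(e^{-c\eta})$, so Lemma~\ref{lem:walk} applies in each class modulo $k$.

Next let $T_x=x/\sigma-L$. For $T=T_x-\eta/\bar\beta$ put $\phi_x(\eta)=-\bar\beta^{x/(k+1)}e^{-\bar\beta T}w_x(T)$, with the value $0$ if $T<0$. Let $T^*=x/(k+1)$. For large $x$, (\ref{front}) gives $w_x'=w_{x-k-1}$ on $[T^*,T_{x-k-1}]$. So for $0\le T\le T_x$,
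\[
w_x(T)=\int_0^{\min(T,T_{x-k-1})}w_{x-k-1}+O(x^{-3/2}\rho^x)\mathbf 1\{T>T_{x-k-1}\}+O(e^{\min(T,T^*)}).
\]
The last term contributes $O(e^{-(\bar\beta-1-\log\bar\beta)T^*})$ to $\phi_x$, and only where $\eta\le Cx$. Thus $\phi_x=\cT^*\phi_{x-k-1}+O(x^{-3/2}e^{-c\eta})$, and the lemma applies in each class modulo $k+1$.

We conclude that there are constants $\alpha_x$, with period $k$, and $\bar\alpha_x$, with period $k+1$, such that
\begin{equation}\label{tails}
\begin{aligned}
\limsup_x|e^{-\beta y}W_x(y)-\alpha_xy|&\le C&&(y\ge L),\\
\limsup_x|e^{-\bar\beta y}W_x(y)+\bar\alpha_x\Phi(y)|&\le C&&(y\le-L).
\end{aligned}
\end{equation}
Here $C$ is independent of $y$, and $\Phi(y)=f(-\bar\beta(y+L))$ is decreasing. By (\ref{low}), all $\alpha_x$ and $\bar\alpha_x$ are positive, and $\Phi(y)\to\infty$ as $y\to-\infty$.

\medskip\noindent\textbf{Step 5: Convergence.}
By Lemma~\ref{lem:strip} and (\ref{front}), the $W_x$ are bounded and equicontinuous on compact sets. Let $\cS$ be the set of subsequential limits of the families $(W_{x+N})_{x\in\mathbb Z}$, locally uniformly in $y$, as $N\to\infty$ through multiples of $k(k+1)$. This set is nonempty, compact, and invariant under shifting $x$ by $k(k+1)$. Each $Z\in\cS$ obeys the bounds (\ref{low}) and (\ref{tails}) for every $x$, and satisfies
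\begin{equation}\label{limit}
Z_x'(y)=\rho^{-k}Z_{x-k}^+(y+1/\beta)-\rho^{-k-1}Z_{x-k-1}^-(y+1/\bar\beta).
\end{equation}
The right side of (\ref{limit}) is nondecreasing in $Z$. For $h>0$, the family $Z_x^h(y)=e^{-h}Z_x(y+h)$ also solves (\ref{limit}). We claim that
\begin{equation}\label{slide}
Z_x^h(y)>Y_x(y)\qquad\text{for all }Y,Z\in\cS,\ h>0,\ x\in\mathbb Z,\ y\in\mathbb R .
\end{equation}

First, for each $h_1>0$ there is an $M$ such that (\ref{slide}) holds whenever $h\ge h_1$ and $|y|\ge M$. For $y\ge M$ this follows from (\ref{tails}) and $\beta>1$. For $y\le-M$ we have $e^{-y}Y_x(y)\le-e^{(1-\bar\beta)|y|}(\bar\alpha_x\Phi(y)-C)$, while
\[
e^{-y}Z_x^h(y)\ge-e^{-(1-\bar\beta)h}e^{(1-\bar\beta)|y|}(\bar\alpha_x\Phi(y)+C)\qquad\text{if }y+h\le-L,
\]
and $e^{-y}Z^h_x(y)\ge-C$ if $y+h>-L$. So the assertion holds for large $M$. Since $Z_x^h(y)\to\infty$ as $h\to\infty$, uniformly in $Z$, $x$ and $|y|\le M$, it follows that (\ref{slide}) holds for all large $h$.

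Let $h_0$ be the infimum of those $h'>0$ such that (\ref{slide}) holds for all $h\ge h'$, and suppose that $h_0>0$. Then $Z^{h_0}\ge Y$. By (\ref{limit}), each $Z_x^{h_0}-Y_x$ is nondecreasing in $y$. It is positive near $-\infty$, so it is positive everywhere. Take $M$ corresponding to $h_1=h_0/2$. By compactness and shift invariance of $\cS$, strict inequality on $|y|\le M$ persists for all $h$ near $h_0$. This contradicts the definition of $h_0$ and proves (\ref{slide}).

Letting $h\downarrow0$ shows that $\cS$ has a single element $Z$, which therefore has period $k(k+1)$ in $x$. Thus $W_x-Z_x\to0$ locally uniformly. Taking $Y=Z$ in (\ref{slide}) shows that $e^{-y}Z_x(y)$ is strictly increasing, so $Z_x$ has a unique zero $\gamma_x$. With Lemma~\ref{lem:strip}, we see that for large $x$, $w_x$ is negative before time $x/\sigma+\gamma_x-\varepsilon$ and positive after time $x/\sigma+\gamma_x+\varepsilon$.

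In the cone of (\ref{front}), the salvo is $k+1$ when $w_{x-k-1}<0$ and $k$ when $w_{x-k-1}>0$. Outside that cone, (\ref{O1}) applies. This proves the theorem, with $c_k(x)=(\gamma_{x-k-1}-1/\bar\beta)/\lambda$.\qed

\subsection{The survival probability}

The intervals in the next theorem cover $(a_0,\infty)$ apart from their endpoints.

\begin{theorem}\label{thm:P}
Assume (\ref{H}), fix $k\ge1$, and let $x,t\to\infty$ with $x/t\to s$.

(i) If $k\lambda_k<s<(k+1)\lambda_k$, then $P(x,t)\sim C_k\,\pi_k^{\,x}e^{-(1-\lambda_k)t}$, where $C_k\in(0,\infty)$ does not depend on $s$.

(ii) If $k\lambda_{k-1}<s<k\lambda_k$ and $x\equiv j\pmod k$, then $P(x,t)\sim C_{k,j}(s)\,\Pi_k(x,t)$, where $\Pi_k$ is given by (\ref{Pi}) and $C_{k,j}(s)\in(0,\infty)$ by (\ref{Ckj}) below.
\end{theorem}

\noindent\textit{Proof.} (i) Induction on $x$ in (\ref{C1}) gives
\begin{equation}\label{free}
w_x^-(T)\le\sum_{i\le x/(k+1)}\frac{T^i}{i!},\qquad w_x^+(T)\le\sum_{i\ge(x+1)/k}\frac{T^i}{i!}.
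\end{equation}
So $w_x=O(e^{(1-c)T})$ on each closed subcone of $k<x/T<k+1$. For large $T$ the salvo there is $k$ or $k+1$, so also $U_x'-U_x=O(e^{(1-c)T})$. Hence $e^{-T}U_x(T)$ changes by $O(e^{-cT})$ under a unit change in $x$ or in $T$. It therefore converges exponentially fast to a constant $C_k$ that does not depend on the direction.

Let $m=\lfloor T\rfloor$. For large $T$, $x$ is a sum of $m$ terms from $\{k,k+1\}$, so $U_x(T)\ge T^m/m!\ge ce^TT^{-1/2}$. Since the convergence is exponentially fast, $C_k>0$.

(ii) Define the positive measures $\nu_n(dr)=\delta_0(dr)+(V_n'(r)-a_kV_{n-k}(r))\,dr$, with $V_{n-k}=0$ if $n<k$. Put $\mu=x/(kt)$ and $z=(\mu/a_k)^{1/k}$. Iterating $dV_n=a_kV_{n-k}\,dr+\nu_n(dr)$ gives
\begin{equation}\label{duh}
z^xe^{-\mu t}V_x(t)=\sum_{n+mk=x}\ \int_{[0,t]}\frac{e^{-\mu(t-r)}(\mu(t-r))^m}{m!}\;z^ne^{-\mu r}\,\nu_n(dr).
\end{equation}
For fixed $n$ and $r$, the Poisson factor is asymptotic to $(2\pi x/k)^{-1/2}$. It is always at most $C(m+1)^{-1/2}\le C((n+1)/x)^{1/2}$.

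The measures $z^ne^{-\mu r}\nu_n(dr)$ have exponentially decaying tails in $(n,r)$, uniformly for $\mu$ near $s/k$. For the atoms this holds because $z<1$. The density of $\nu_n$ vanishes where $K(n,r)=k$. By (\ref{O1}), outside a bounded set it is supported where $n\ge k\lambda_kr$ or $n\le k\lambda_{k-1}r$. When $k=1$, the second region can be replaced by $n=0$, where the density is $a_0e^{a_0r}$ and $\mu>a_0$. Otherwise take $i=k$ in the first region and $i=k-1$ in the second. Since $V_n'\le\lambda_i\pi_i^ne^{\lambda_ir}$,
\[
z^ne^{-\mu r}V_n'(r)\le C\exp\Big\{\frac nk\log\frac\mu{\lambda_i}+(\lambda_i-\mu)r\Big\}\le Ce^{-c(n+r)},
\]
where we used $\lambda_{k-1}<\mu<\lambda_k$ and $\log(\mu/\lambda_i)<\mu/\lambda_i-1$.

We may therefore apply dominated convergence in (\ref{duh}). Stirling's formula gives $z^xe^{-\mu t}e^t\,\Pi_k(x,t)\sim(2\pi x/k)^{-1/2}$, so (ii) holds with
\begin{equation}\label{Ckj}
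C_{k,j}(s)=\sum_{n\equiv j\ (\mathrm{mod}\ k)}\Big(\frac{s}{ka_k}\Big)^{n/k}\int_{[0,\infty)} e^{-sr/k}\,\nu_n(dr).
\end{equation}
This completes the proof.\qed

\subsection{Conjecture [B]}

\begin{corollary}\label{cor:B}
Assume (\ref{H}) and fix $k\ge1$.

(i) There is an $M_k$ such that, for all $x$ and $t$, $K(x,t)>k$ implies $K(x',t)>k$ for all $x'\ge x+M_k$.

(ii) Let $d_k(x)=c_k(x)-c_k(x+1)-1/s_k$, which has period $k(k+1)$. The set of $t$ with $K(x,t)>k\ge K(x+1,t)$ has Lebesgue measure $d_k(x)^++o(1)$ as $x\to\infty$. It is empty for all large $x$ in any residue class on which $d_k<0$.
\end{corollary}

\noindent\textit{Proof.} Part (i) follows from (\ref{O1}) with $M_k=2s_kL_k$. Part (ii) follows by applying Theorem~\ref{thm:K} at $x$ and $x+1$.\qed

\bigskip
The lag in (i) cannot be bounded in terms of $k$ alone, and $d_k$ can be positive. The survival function in the following example is strictly log-concave, but it is not concave.

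\begin{theorem}\label{thm:ex}
For every $M\ge1$ there is a sequence $(a_j)$ satisfying (\ref{H}) with the following property. For every sufficiently large odd $x$ there is a $t$ such that $K(x,t)=3$, while $K(x',t)=2$ for all even $x'$ with $x<x'\le x+M$.
\end{theorem}

\noindent\textit{Proof.} Take $a_0=0$, $a_1=\delta$ and $a_j=1-q^j$ for $j\ge2$. We choose $q$ small first, and then $\delta\le1-q$ small. Use the notation above with $k=2$. Then $\pi$, $\lambda$ and $\theta$ do not depend on $\delta$, and $\theta\to0$ as $q\to0$. Also $b_1=\delta\pi/a_2$, and we may assume $b_1\le1/2$.

\smallskip\noindent\emph{Odd indices.} Let $T_x=x/\sigma+2$, and let $N_x$ be the bound in Lemma~\ref{lem:up}(a) for this line. For $x=2m+1$ put
\[
v_x=\min(w_x,U_{x+1}/2)-N_x,\qquad B_x(T)=\tfrac12\beta^{-m}A_m(\beta(T-T_1)).
\]
We prove by induction on odd $x$ that $w_{x-1}\ge-N_x$ at all times and that $v_x\ge B_x\ge0$ on $[T_x,\infty)$. For $x=1$ this holds when $\theta$ is small, since $w_0'\ge0$, $U_2\ge T$ and $w_1\ge T/2-\theta$.

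Let $x\ge3$. By the induction hypothesis, for each even $n\le x-1$ we have $U_n\ge U_0,\ldots,U_{n-1}$ after time $T_{n-1}$. So at each even $x'\le x-1$, some maximizer is at most 2 after time $T_{x'}$. There $w_{x'}'\ge0$, by (\ref{trial}). For odd $x'<x$ we have $w_{x'}^-=0$ after time $T_{x'}$. Thus Lemma~\ref{lem:up}(a) applies, and gives $w_{x-1}\ge-N_x$ and $v_x(T_{x-2})\ge-2N_x$.

By (\ref{stir}), $-2N_x\ge B_x(T_{x-2})$ for all odd $x\ge3$ once $\theta$ is small. After time $T_{x-2}$ we have $U_x'=\max(b_1U_{x-1},U_{x-2},U_{x-3})$ and $U_{x+1}'\ge U_{x-1}$. Hence
\[
w_x'\ge\min\{U_{x-1}/2,\ w_{x-2},\ w_{x-2}+w_{x-3}\}\ge v_{x-2}\ge B_x',
\]
and also $U_{x+1}'/2\ge B_x'$. This completes the induction. We now fix $q$, and have
\begin{equation}\label{odd}
w_x(T)>0\qquad\text{for odd $x$ and }T\ge x/\sigma+2 .
\end{equation}

\smallskip\noindent\emph{Even indices.} No constant on the negative side of Lemma~\ref{lem:strip} depends on $\delta$. So there are $L$ and $c$, independent of $\delta$, such that $w_x<0$ before time $x/\sigma-L$ and $W_x(-L-1)\le-c$ for large $x$.

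Let $x\ge2$ be even and $T\le0.48x$. By (\ref{free}) and (\ref{Ulow}),
\[
w_{x-1}\le25\,\frac{T^{x/2}}{(x/2)!}\le25\,\frac{T^{x/2-1}}{(x/2-1)!}\le25\pi^2U_{x-1}.
\]
So for small $\delta$ we have $b_1U_x<U_{x-1}$, and $j=1$ is not a maximizer at $x+1$. By (\ref{trial}), for all even $x\ge0$ and $T>0$,
\[
w_x'\le w_{x-2}^++b_1e^T\mathbf 1\{T>0.48x\},\qquad\text{where }w_{-2}=0 .
\]

Let $\bar w_x(T)=\int_0^T(w_x')^+\ge w_x^+(T)$, with $\bar w_x=0$ for $T<0$ and $\bar w_{-2}=0$. For $T=x/\sigma-L+\eta/\beta$ put $\phi_x(\eta)=\beta^{x/2}e^{-\beta T}\bar w_x(T)$. Here $\beta=4e/9$, so that $\beta-1-(\log\beta)/0.96>1/100$. It follows that
\[
\phi_x\le\cT\phi_{x-2}+b_1e^{-T/100}.
\]
Let $y_0=2+M/\sigma$. Since $\cT$ is positive, Lemma~\ref{lem:walk} bounds the limit superior of $x^{3/2}\rho^{-x}\bar w_x(x/\sigma+y_0)$ by $Cb_1$, with $C$ independent of $\delta$. Therefore $W_x(y_0)\le-c+2Cb_1<0$ for all large even $x$, once $\delta$ is small.

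Finally let $x$ be large and odd, and take $T=(x-3)/\sigma+y_0$. Then $w_{x-3}(T)<0$. By (\ref{odd}), $w_{x'-3}(T)>0$ for every even $x'$ with $x<x'\le x+M$. All these states lie in the cone of (\ref{front}), so their optimal salvos are 3 and 2, respectively.\qed

\end{document}
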